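# The Price of Truthful PCA: Half of the Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA chooses one subspace for several groups from their covariance matrices, and a few extra dimensions make the problem tractable. We ask how many extra dimensions are needed if no group should gain by misreporting its covariance, and we find the exact answer. A truthful mechanism that maps $n$ dimensions to $D<n$ dimensions for $k\ge2$ groups can avoid sending all of some group's data to zero if and only if $D\ge n/2$ and $k\le\rho(n-D)+1$, where $\rho$ is the Radon–Hurwitz number. In that case, the largest fraction of its variance that can be guaranteed to every group is $\frac12(1-\sqrt{1-1/k})$, and a mechanism that asks each group for one bit attains it. Thus two groups need half of all dimensions, and more than $2\log_2n+1$ groups need all of them. We also prove lower bounds for randomized mechanisms and for non-orthogonal maps.

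## 1 Introduction

Principal component analysis (PCA) can represent one population much better than another. Samadi et al. [2018] proposed Fair PCA as a remedy. It compares each group's error with the error of that group's own $d$-dimensional PCA, and minimizes the largest difference. All groups share a single projection, since separate projections raise legal and ethical concerns. For two groups, they showed that one extra dimension suffices to match the optimum in polynomial time.

Fair PCA is needed precisely when the groups want different subspaces. Often the groups also supply the data, as when hospitals or laboratories pool their covariance matrices to build a common representation. Each group can then influence the subspace through what it reports. It can exaggerate its variance, or leave out a direction that another group will ask for anyway. A fairness guarantee for the reported data says little about the real data unless honest reporting is in every group's interest.

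Extra dimensions look like a cure for this problem too. With $kd$ dimensions, each of $k$ groups can be given its own top $d$ components. This does not remove the incentive to lie, because a group whose components are requested by someone else will spend its own request elsewhere. Still, one might expect some number of dimensions depending on $k$ and $d$ to be enough. We show that no such number exists, even if fairness is weakened to the demand that no group lose all of its variance.

**Summary of our results.** Theorem 5.1 gives the best guarantee of a deterministic truthful mechanism for every $n$, $D$, $k$ and $d$. For two groups, the fraction of its own PCA variance that each can be guaranteed is

$$
0\ \text{ if } D<n/2,\qquad \sin^2(\pi/8)\approx0.146\ \text{ if } n/2\le D<n,\qquad 1\ \text{ if } D=n.
$$

For more groups, the answer also depends on the largest power of two dividing $n-D$. The lower bounds assume no continuity, symmetry, Pareto efficiency or bound on running time. The proof shows that a truthful mechanism which erases no group must contain $k$ anticommuting reflections.

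Two further results cover other kinds of output. A lottery over $D$-dimensional subspaces can improve on the share $1/k$ of a random dictator by at most $D/n$ (Theorem 5.2). For two groups, a truthful mechanism that approximates the Fair PCA objective within any finite factor almost always returns the identity, even if it may randomize, vary the rank and shrink coordinates (Theorem 5.3).

## 2 Related work

Samadi et al. [2018] match the Fair PCA optimum for $k$ groups with $k-1$ extra dimensions. Tantipongpipat et al. [2019] reduce this to $\lfloor\sqrt{2k+1/4}-3/2\rfloor$, which is zero for two groups. Later work gives bicriteria algorithms [Song et al., 2024], faster solvers [Shen et al., 2025] and guarantees for unseen populations [Fries et al., 2026]. These works take the data as given. We know of no earlier study of the dimension needed for truthfulness.

A second line of work concerns truthful choice without payments. There are dictatorship theorems for quadratic preferences [Zhou, 1991], cycles [Schummer and Vohra, 2002] and spheres [Chatterjee et al., 2016], and a random dictatorship theorem for lotteries [Hylland, 1980]. They rely on efficiency, a full range or richer preferences, and their conclusion fails in our setting: our optimal mechanism has no dictator. Decompositions of truthful rules into simple parts are known for ordinal rules [Gibbard, 1977], smooth cardinal rules [Barberà et al., 1998] and voting over subsets [Barberà et al., 2005]. Our auxiliary Theorem 4.4 belongs to this tradition.

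The work closest in method is that of Chen and Wang [2026]. They study truthful choice on the boundary of a strictly convex body, and analyze convexified menus through Minkowski summands. Lemma 4.6 takes the same view, and we claim no priority for it. The use of menus goes back to Barberà and Peleg [1990], among others. The differential equations in Appendix B are those of John [1938], and Lemma 4.6(iii) is analogous to results on asymmetric projective metrics [Álvarez Paiva, 2013]. Up to scaling, the matrices used by our mechanism are the states of known quantum random access codes [Ambainis et al., 2002; Chailloux et al., 2016].

## 3 Notation and Fair PCA

There are $k\ge2$ groups with data in $\mathbb R^n$. Group $i$ is described by the average $A_i\succeq0$ of $xx^T$ over its points $x$, which we call its covariance. We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ and $\{A,B\}=AB+BA$ for symmetric matrices. All projections are orthogonal.

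A projection $P$ retains variance $\langle A,P\rangle$ and has reconstruction error $\operatorname{Tr}A-\langle A,P\rangle$. Let $s_d(A)$ be the sum of the $d$ largest eigenvalues of $A$. A group's *loss* is its error minus the error $\operatorname{Tr}A-s_d(A)$ of its own PCA. The Fair PCA optimum is

$$
\mathrm{OPT}_d=\min_{\operatorname{rank}P=d}\ \max_i\ \big(s_d(A_i)-\langle A_i,P\rangle\big).
$$

### 3.1 Anticommuting reflections

A *Clifford system* is a family of real symmetric matrices $\Gamma_1,\dots,\Gamma_k$ with $\Gamma_i^2=I$ and $\{\Gamma_i,\Gamma_j\}=0$ for $i\ne j$. If $m$ is an odd multiple of $2^{4s+t}$ with $0\le t\le3$, its *Radon–Hurwitz number* is $\rho(m)=8s+2^t$. It satisfies $\rho(m)\le2\log_2m+2$.

**Fact 3.1** (Radon [1922], Hurwitz [1923]). *For $k\ge2$, a Clifford system of $k$ matrices on $\mathbb R^{2m}$ exists if and only if $k\le\rho(m)+1$.*

The usual statement is that $\rho(m)$ is the largest number of orthogonal $m\times m$ matrices $W_i$ with $W_i^TW_j+W_j^TW_i=0$ for $i\neq j$. To pass between the two, choose a basis in which $\Gamma_k=I_m\oplus(-I_m)$. The other matrices then have the form $\Gamma_i=\begin{pmatrix}0&W_i\\W_i^T&0\end{pmatrix}$.

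## 4 Truthful PCA

Two examples in the plane show what is at stake. In the first, two groups of unit variance lie on the lines at angles $0$ and $\theta$, where $0<\theta<\pi/4$. Fair PCA with $d=1$ returns the bisector. If the second group reports the angle $2\theta$, it obtains its own line. Normalizing the reported variances does not prevent this.

In the second example, the output is restricted to the four lines at angles $\pm22.5^\circ$ and $\pm67.5^\circ$. Group 1 chooses whether the line is shallow or steep ($\sigma_1=\pm1$), and group 2 chooses the sign $\sigma_2$ of its slope. A group with covariance $A$ retains

$$
\frac{\operatorname{Tr}A}{2}+\frac{\sigma_1(A_{11}-A_{22})+2\sigma_2A_{12}}{2\sqrt2}.
$$

Each group's best choice is independent of the other's, so neither has a reason to lie. Each also keeps at least a $\sin^2(\pi/8)$ fraction of its variance.

**Definition 4.1** (Truthful mechanism). A *mechanism of dimension $D$* is a Borel map $\Phi$ from profiles $(A_1,\dots,A_k)$ of positive semidefinite matrices to projections of rank $D$. It is *truthful* if

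$$
\langle A_i,\Phi(A_i,A_{-i})\rangle\ge\langle A_i,\Phi(A_i',A_{-i})\rangle
$$

for every profile, every $i$ and every $A_i'\succeq0$.

**Definition 4.2** (Share). A mechanism *guarantees share $\alpha$* for target dimension $d$ if $\langle A_i,\Phi\rangle\ge\alpha s_d(A_i)$ for all profiles and all $i$. Equivalently, each loss is at most $(1-\alpha)s_d(A_i)$. It *erases a group* if $\langle A_i,\Phi\rangle=0$ for some $i$ and some profile with $A_i\ne0$.

**Remark 4.3.** As in ordinary PCA, the output dimension is fixed in advance. Outputs of varying rank are considered in Theorem 5.3.

The structure of truthful mechanisms is easier to describe in a general Euclidean space $E$. Let $\Omega\subseteq E$ be a nonempty open convex cone. A *truthful rule* is a bounded Borel map $f:\Omega^k\to E$ such that $a_i\cdot f(a_i,a_{-i})\ge a_i\cdot f(a_i',a_{-i})$ for all arguments and all $i$. A *menu* of agent $i$ is a set $\{f(a_i,a_{-i}):a_i\in\Omega\}$ with $a_{-i}$ fixed. The rule is *spherical* if $\Omega=E$ and $\|f\|$ is a positive constant.

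The next theorem shows that the independence seen in the second example always occurs somewhere.

**Theorem 4.4.** *Let $f$ be a spherical truthful rule with range $\mathcal R$. There are a point $p$ and sets $\mathcal X_1,\dots,\mathcal X_k\subseteq E$, each containing $0$, such that $p+\mathcal X_i$ is a menu of agent $i$ for every $i$, and*

$$
p+\mathcal X_1+\dots+\mathcal X_k\subseteq\mathcal R .
$$

The proof uses three lemmas, which are proved in Appendix B. Let $K$ be the closed convex hull of $\mathcal R$, and let $G(a)=\max_{y\in K}a\cdot y$. Call $a$ *regular* if the maximizer is unique, and denote the maximizer by $\operatorname{top}(a)$. By standard convex analysis, almost every $a$ is regular, and on the regular points $\operatorname{top}=\nabla G$ is continuous.

**Lemma 4.5.** *Let $f$ be a truthful rule. Then $a\cdot f(a,\dots,a)=G(a)$, and the merged rule $g(a,b)=f(a,b,\dots,b)$ is truthful. If $f$ is spherical and $p\in\mathcal R$, then $p$ is regular, $\operatorname{top}(p)=f(p,\dots,p)=p$, and an agent whose menu contains $p$ obtains $p$ by reporting $p$.*

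For two agents, let $O_1(b)$ be the menu of agent 1 when agent 2 reports $b$, and define $O_2(a)$ likewise. Let $M_1(b)$ and $M_2(a)$ be their closed convex hulls. Put $\Theta(a,b)=f(a,b)-f(b,a)$.

**Lemma 4.6.** *Let $f$ be a truthful rule for two agents.*

*(i) For almost every $b$, the function $a\mapsto G(a)-a\cdot f(a,b)$ is convex on $\Omega$.*

*(ii) If $\Omega=E$, then for almost every $b$,*

$$
M_1(b)+M_2(-b)=K+f(-b,b). \tag{1}
$$

*(iii) If $\Omega=E$, then for almost every $(a,b,c)$,*

$$
\Theta(a,b)+\Theta(b,c)+\Theta(c,a)=0. \tag{2}
$$

If $b$ satisfies (1) and $a$ is regular, then maximizing $a\cdot y$ over both sides of (1) gives

$$
f(a,b)+f(-b,a)=\operatorname{top}(a)+f(-b,b). \tag{3}
$$

On a sphere we can also control the exceptional points.

**Lemma 4.7.** *Let $f$ be a spherical truthful rule for two agents. For all regular $a,a',b,b'$,*

$$
\|f(a,b)-f(a',b')\|\le\|\operatorname{top}(a)-\operatorname{top}(a')\|+\|\operatorname{top}(b)-\operatorname{top}(b')\|.
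$$

*Moreover, (2) holds for all regular $a,b,c$.*

**Proof of Theorem 4.4.** We first claim that a spherical truthful rule for two agents has a point $p\in\mathcal R$ with

$$
O_1(q)=O_1(p)+q-p\qquad\text{for every }q\in O_2(p). \tag{4}
$$

Fix $b$ satisfying (1) and put $p=f(-b,b)$. Let $q\in O_2(p)$, so that $f(p,q)=q$ by Lemma 4.5. Put $z=f(q,b)$ and $z'=f(-b,q)$. Equation (3) gives $z+z'=p+q$. An agent of type $p$ facing $q$ could obtain $z'$, so $p\cdot z'\le p\cdot q$. Hence $p\cdot z\ge\|p\|^2$, which forces $z=p$. Thus $p\in O_2(q)$, and so $f(q,p)=p$.

We now have $\Theta(p,q)=q-p$. For $x\in\mathcal R$, equation (2) applied to $(x,p,q)$ gives

$$
f(x,q)-f(x,p)=q-p+\zeta,\qquad\text{where }\zeta=f(q,x)-f(p,x).
$$

Adding the truthfulness inequalities of types $p$ and $q$ shows that $\zeta\cdot(q-p)\ge0$. The left side has norm at most $\|q-p\|$ by Lemma 4.7. Therefore $\zeta=0$. By Lemma 4.5, reports $x\in\mathcal R$ reach every point of a menu, so (4) follows.

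We prove the theorem by induction on $k$. For a single agent, take any $p\in\mathcal R$ and $\mathcal X_1=\mathcal R-p$. For $k\ge2$, apply (4) to the merged rule $g$, obtaining a point $p_0$. In what follows $O_1$ and $O_2$ refer to $g$. Put $\mathcal X_1=O_1(p_0)-p_0$, which contains $0$.

The rule $f(p_0,\cdot)$ for agents $2,\dots,k$ is spherical and truthful, and its range is $O_2(p_0)$ by Lemma 4.5. Induction supplies $p$ and $\mathcal X_2,\dots,\mathcal X_k$ for this rule. For each $q\in p+\mathcal X_2+\dots+\mathcal X_k\subseteq O_2(p_0)$, equation (4) gives $q+\mathcal X_1=O_1(q)\subseteq\mathcal R$. Taking $q=p$ shows that $p+\mathcal X_1$ is a menu of agent 1. $\square$

## 5 Mechanism and analysis

This section determines the best share of a truthful mechanism. The mechanism extends the four-line example by giving each group the sign of one reflection. For the converse, we apply Theorem 4.4 to projections and extract a Clifford system from the resulting menus.

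**Theorem 5.1.** *Let $k\ge2$ and $1\le D<n$. Put $m=n-D$ and $\alpha_k=\frac12\big(1-\sqrt{1-1/k}\big)$.*

*(a) If $2m\le n$ and $k\le\rho(m)+1$, then Algorithm 1 is a truthful mechanism of dimension $D$, and its output satisfies $\langle A_i,P\rangle\ge\alpha_k\operatorname{Tr}A_i$ for all $i$.*

*(b) Every truthful mechanism of dimension $D$ has a profile in which some group has $A_i=xx^T$, with $\|x\|=1$, and retains variance at most $\alpha_k$.*

*(c) If $2m>n$ or $k>\rho(m)+1$, there is such a profile in which the group retains variance $0$.*

*Consequently, for every $1\le d\le n$, the best share is $\alpha_k$ under the conditions of (a), and $0$ otherwise.*

> **Algorithm 1: Truthful PCA**
>
> **Input:** $A_1,\dots,A_k\succeq0$.
> **Output:** a projection of rank $n-m$.
>
> 1. Fix a Clifford system $\Gamma_1,\dots,\Gamma_k$ on $\mathbb R^{2m}$, independently of the input.
> 2. Set $\sigma_i=1$ if $\langle A_i,\Gamma_i\oplus0\rangle\ge0$, and $\sigma_i=-1$ otherwise.
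> 3. Return $P=\frac12\big(I_{2m}+\frac1{\sqrt k}\sum_i\sigma_i\Gamma_i\big)\oplus I_{n-2m}$.

**Proof of Theorem 5.1.** For (a), the Clifford system exists by Fact 3.1. We use twice in this proof that a matrix which anticommutes with an invertible matrix is similar to its negative, and so has trace zero. The matrix $k^{-1/2}\sum_i\sigma_i\Gamma_i$ therefore has trace zero, and it squares to $I$. Hence $P$ is a projection of rank $m+(n-2m)=D$. Group $i$ retains

$$
\frac{\sigma_i\langle A_i,\Gamma_i\oplus0\rangle}{2\sqrt k}+\Big\langle A_i,\ \frac12\Big(I+\frac1{\sqrt k}\sum_{j\ne i}\sigma_j\Gamma_j\Big)\oplus I\Big\rangle .
$$

Its report affects only the first term. The truth maximizes that term and makes it nonnegative. Since $(\sum_{j\ne i}\sigma_j\Gamma_j)^2=(k-1)I$, the second term is at least $\alpha_k\operatorname{Tr}A_i$.

For (b) and (c), let $\Phi$ be truthful and let $E$ be the space of symmetric matrices. Define

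$$
f(a_1,\dots,a_k)=\Phi\big(a_1-\lambda_{\min}(a_1)I,\ \dots,\ a_k-\lambda_{\min}(a_k)I\big). \tag{5}
$$

All outputs have trace $D$, so adding a multiple of $I$ to a type does not change its preferences. All outputs also have norm $\sqrt D$. Thus $f$ is a spherical truthful rule. The shift in (5) leaves a report $xx^T$ unchanged, since $n\ge2$.

Take $P$ and $\mathcal X_1,\dots,\mathcal X_k$ from Theorem 4.4, and put $S=2P-I$. If $X\in\mathcal X_i$ and $Y\in\mathcal X_j$ with $i\ne j$, then $P$, $P+X$, $P+Y$ and $P+X+Y$ are all projections. Expanding their squares gives

$$
\{X,Y\}=0,\qquad\{S,X\}=-2X^2. \tag{6}
$$

*Splitting $S$ among the groups.* Let $\mathcal A_i$ be the linear span of the products of an odd number of elements of $\mathcal X_i$. By (6), elements of $\mathcal A_i$ anticommute with elements of $\mathcal A_j$ for $j\ne i$. Choose a finite set $\mathcal B_i\subseteq\mathcal X_i$ with the same linear span as $\mathcal X_i$, and define an operator on $E$ by

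$$
L_i(Z)=\sum_{X\in\mathcal B_i}\{X,\{X,Z\}\}.
$$

Each map $Z\mapsto\{X,Z\}$ is self-adjoint. Hence $L_i$ is self-adjoint, and its kernel consists of the symmetric matrices that anticommute with all of $\mathcal X_i$.

Write $S=S_i+C_i$, with $S_i$ in the range of $L_i$ and $C_i$ in its kernel. Then $C_i$ anticommutes with all of $\mathcal A_i$. The orthogonal projection onto the range of $L_i$ is a polynomial in $L_i$ without constant term. Also, $L_i$ preserves $\mathcal A_i\cap E$, and (6) gives $L_i(S)=-4\sum_{X\in\mathcal B_i}X^3\in\mathcal A_i$. It follows that $S_i\in\mathcal A_i$.

Put $S_0=S-\sum_{i=1}^kS_i$. For each $i\ge1$ we have $S_0=C_i-\sum_{j\ge1,\,j\ne i}S_j$, so $S_0$ anticommutes with $S_i$. Thus $S_0,\dots,S_k$ anticommute in pairs, and

$$
S_0^2+S_1^2+\dots+S_k^2=S^2=I. \tag{7}
$$

*Finding a badly served group.* Let $x$ be a unit eigenvector of $C_i$ with eigenvalue $\lambda\ne0$. For $Z\in\mathcal A_i$ we have $0=x^T\{C_i,Z\}x=2\lambda\,x^TZx$. Therefore

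$$
x^T(P+X)x=\tfrac12\,x^T(I+C_i+S_i+2X)x=\frac{1+\lambda}{2}\qquad\text{for all }X\in\mathcal X_i. \tag{8}
$$

Fix reports of the other groups for which the menu of group $i$ is $P+\mathcal X_i$. If $A_i=xx^T$, then group $i$ retains exactly $(1+\lambda)/2$. It remains to find a sufficiently negative $\lambda$.

The matrices $S_1^2,\dots,S_k^2$ commute with one another and with every $S_j$. Decompose $\mathbb R^n$ into their joint eigenspaces, which we call *blocks*. Each block is invariant under every $S_j$, and hence under $S$ and every $C_i$. On a block, $S_i^2=r_i^2I$ for some $r_i\ge0$, and $\sum_{i=1}^kr_i^2\le1$ by (7). Call the block *full* if $r_1,\dots,r_k$ are all positive.

**Case 1.** *On some block that is not full, $S\ne I$.* Some $S_i$ with $i\ge1$ vanishes on this block. There $C_i=S$, so $C_i$ has eigenvalue $-1$. By (8), group $i$ is erased, and both (b) and (c) hold.

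**Case 2.** *On every block that is not full, $S=I$.* Let $V$ be the sum of the full blocks. It contains the $(-1)$-eigenspace of $S$, which has dimension $m\ge1$. On $V$ the matrices $S_1,\dots,S_k$ are invertible. Since $k\ge2$, each of $S_0,\dots,S_k$ anticommutes with one of them. Hence $S$ has trace zero on $V$, and

$$
2m=\dim V\le n.
$$

The matrices $S_i(S_i^2)^{-1/2}$, for $1\le i\le k$, form a Clifford system on $V$. Fact 3.1 gives $k\le\rho(m)+1$. So this case cannot occur under the hypothesis of (c).

For (b), take a full block and an index $i$ with $r_i^2\le1/k$. On this block $C_i$ anticommutes with the invertible matrix $S_i$. Hence $C_i^2=S^2-S_i^2=(1-r_i^2)I$, and $C_i$ is similar to $-C_i$. It therefore has the eigenvalue $-\sqrt{1-r_i^2}\le-\sqrt{1-1/k}$. Now (8) proves (b).

The last assertion follows because $s_d(A)\le\operatorname{Tr}A$, with equality for $A=xx^T$. $\square$

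For two groups, the least dimension that avoids erasure is $\lceil n/2\rceil$. In general, the conditions of (a) imply $k\le2\log_2n+1$, so with more groups no dimension can be removed. The table gives the least dimension, computed from Theorem 5.1, for the ambient dimensions of the two data sets of Samadi et al. [2018].

| Number of groups $k$ | 2 | 3 | 4 | 9 | 10 | 19 | 20 |
|---|---|---|---|---|---|---|---|
| $n=21$ (credit) | 11 | 11 | 13 | 13 | 21 | 21 | 21 |
| $n=1764$ (faces) | 882 | 882 | 884 | 884 | 884 | 1252 | 1764 |

Randomization gives a positive share in expectation, since running PCA for a uniformly chosen group is truthful and has share $1/k$. Extra dimensions add little to this. For randomized mechanisms, truthfulness and all guarantees refer to expected values, which we assume are Borel functions of the profile.

**Theorem 5.2.** *Let $1\le d\le D<n$. The best share $\alpha$ of a truthful lottery over $D$-dimensional subspaces satisfies*

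$$
\frac1k+\Big(1-\frac1k\Big)\frac{D-d}{n-d}\ \le\ \alpha\ \le\ \frac1k+\Big(1-\frac1k\Big)\frac Dn .
$$

The algorithm of Samadi et al. [2018] may reconstruct $x$ as $Qx$, where $0\preceq Q\preceq I$ is not a projection. The error is then $\langle A,(I-Q)^2\rangle$. Such maps can imitate lotteries: $Q=I-(I-X)^{1/2}$ gives every group the same error as a lottery with mean projection $X$. So Theorem 5.1 does not extend to them, provided the groups cannot undo the shrinkage. Even with such maps, the Fair PCA objective cannot be approximated truthfully while reducing the dimension.

**Theorem 5.3.** *Let $k=2$ and $1\le d<n$. Suppose a truthful mechanism returns a possibly random matrix $0\preceq Q\preceq I$ of any rank. If both losses are always at most $C\cdot\mathrm{OPT}_d$, for some finite $C$ independent of the profile, then $Q=I$ almost surely at almost every profile.*

Theorems 5.2 and 5.3 are proved in Appendix A.

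**Runtime.** Once the Clifford system is fixed, Algorithm 1 takes $O(kn^2)$ arithmetic operations. Each group can compute its own $\sigma_i$, so it needs to reveal only one bit.

## 6 Future work

Theorem 5.1 fixes the output dimension. We do not know whether its threshold persists when the mechanism may return any projection of rank at most $D$, because the reduction (5) needs all outputs to have the same trace. Theorem 5.3 allows varying rank, but assumes a stronger fairness guarantee.

Our lower bounds also concern exact truthfulness over all covariance matrices. How many dimensions are needed if a lie may gain an $\epsilon$ fraction of a group's variance, or if a small sample of each group's data can be audited?

## References

- J. C. Álvarez Paiva. Asymmetry in Hilbert's fourth problem. arXiv preprint, 2013.
- A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 2002.
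- S. Barberà, A. Bogomolnaia and H. van der Stel. Strategy-proof probabilistic rules for expected utility maximizers. *Mathematical Social Sciences*, 1998.
- S. Barberà, J. Massó and A. Neme. Voting by committees under constraints. *Journal of Economic Theory*, 2005.
- S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
- A. Chailloux, I. Kerenidis, S. Kundu and J. Sikora. Optimal bounds for parity-oblivious random access codes. *New Journal of Physics*, 2016.
- S. Chatterjee, H. Peters and T. Storcken. Locating a public good on a sphere. *Economics Letters*, 2016.
- S. Chen and P. Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.
- A. Fries, M. Reichstein, D. Blei and J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.
- A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.
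- A. Hurwitz. Über die Komposition der quadratischen Formen. *Mathematische Annalen*, 1923.
- A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal*, 1938.
- J. Radon. Lineare Scharen orthogonaler Matrizen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 1922.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh and S. Vempala. The price of Fair PCA: One extra dimension. *NeurIPS*, 2018. arXiv:1811.00103.
- J. Schummer and R. Vohra. Strategy-proof location on a network. *Journal of Economic Theory*, 2002.
- J. Shen, A. J. Davis, D. Lu and Z. Bai. Hidden convexity of Fair PCA and fast solver via eigenvalue optimization. arXiv:2503.00299, 2025.
- Z. Song, A. Vakilian, D. P. Woodruff and S. Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.
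- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019. arXiv:1902.11281.
- L. Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies*, 1991.

## A Lotteries and non-orthogonal maps

**Proof of Theorem 5.2.** For the lower bound, let $P_j$ project onto the top $d$ components of group $j$. Choose $j$ uniformly, and add to the range of $P_j$ a uniformly random $(D-d)$-dimensional subspace of its orthogonal complement. With $\beta=(D-d)/(n-d)$, the mean projection is

$$
\beta I+\frac{1-\beta}{k}\sum_jP_j .
$$

This mechanism is truthful and has share at least $\beta+(1-\beta)/k$.

For the upper bound, we claim that any truthful rule on $E^k$ has menus of agents $1,\dots,k$, with closed convex hulls $M_1,\dots,M_k$, and outcomes $y_1,\dots,y_{k-1}\in\mathcal R$ such that

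$$
M_1+\dots+M_k=K+y_1+\dots+y_{k-1}. \tag{9}
$$

This is trivial for one agent. For $k\ge2$, apply (1) to the merged rule. By Lemma 4.5 and a comparison of support functions, the merged rule has the same $K$, and its set $M_2(-b)$ is the closed convex hull of the range of $f(-b,\cdot)$. Induction applied to $f(-b,\cdot)$ proves (9).

Now define $f$ by (5), with the mean projection in place of $\Phi$. Each $y_j$ has trace $D$, so some unit vector $x$ satisfies $x^T(\sum_jy_j)x\le(k-1)D/n$. Evaluating the support functions in (9) at $xx^T$ gives

$$
\sum_i\ \max_{Y\in M_i}x^TYx\le1+(k-1)\frac Dn.
$$

Hence, for some $i$, a group with covariance $xx^T$ facing the $i$th menu retains at most $1/k$ of the right side. $\square$

**Proof of Theorem 5.3.** Put $f=-\mathbb E(I-Q)^2\preceq0$. Restricted to the cone $\Omega$ of positive definite matrices, this is a truthful rule. Let $G$ and $M_1(b)$ refer to this restriction, and let $u(\cdot,b)$ be the support function of $M_1(b)$.

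At the profile $(txx^T,b)$ we have $\mathrm{OPT}_d\le\operatorname{Tr}b$, by using a subspace that contains $x$. For a rank-one group, loss equals error. So a group with true covariance $xx^T$ gets error at most $C\operatorname{Tr}(b)/t$ by reporting $txx^T$. Letting $t\to\infty$, truthfulness gives $\langle xx^T,f(xx^T,b)\rangle=0$.

For $a\in\Omega$, truthfulness also gives $u(a,b)\ge\langle a,f(xx^T,b)\rangle$. Letting $a\to xx^T$, we get

$$
0\le u(xx^T,b)\le G(xx^T)\le0 .
$$

The function $G-u(\cdot,b)$ is continuous, nonnegative and positively homogeneous. For almost every $b$ it is convex on the positive semidefinite cone, by Lemma 4.6(i), and hence subadditive there. It vanishes on rank-one matrices, so it vanishes on the whole cone. The same argument applies to the second group. Thus

$$
\operatorname{top}(a)=f(a,b)=\operatorname{top}(b)\qquad\text{for almost every }(a,b).
$$

It follows that $f$ equals a constant $y$ almost everywhere, and that $G(a)=\langle a,y\rangle$ on the cone. Since $G(xx^T)=0$ for all $x$, we have $y=0$. Finally, $\mathbb E(I-Q)^2=0$ means that $Q=I$ almost surely. $\square$

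## B Proofs

**Proof of Lemma 4.5.** Changing any one report to $a$ cannot decrease $a\cdot f$. Changing reports one at a time proves the first two assertions. If $f$ is spherical, then $K$ lies in the ball of radius $\|p\|$, so $p$ is the unique maximizer of $p\cdot y$ over $K$. The remaining assertions follow. $\square$

**Proof of Lemma 4.6.** All derivatives of $f$ are distributions on $\Omega\times\Omega$, so no smoothness is assumed. Put $u(a,b)=a\cdot f(a,b)$ and $w(a,b)=b\cdot f(a,b)$. By truthfulness, $u(\cdot,b)$ and $w(a,\cdot)$ are the support functions of $M_1(b)$ and $M_2(a)$, and $f(a,b)$ is a subgradient of each. Hence $f=\nabla_au=\nabla_bw$.

**Step 1: invariance.** Define

$$
H_{il}=\partial_{a_i}f_l,\qquad J_{jl}=\partial_{b_j}f_l,\qquad T_{ijl}=\partial_{a_i}\partial_{b_j}f_l .
$$

The matrices $H$ and $J$ are Hessians of convex functions, so they are symmetric and positive semidefinite. Thus $T$ is symmetric in $(i,l)$ and in $(j,l)$, and hence in all three indices. Differentiating $u=a\cdot f$ in $a$ gives $Ha=0$, and similarly $Jb=0$. Therefore

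$$
(a\cdot\nabla_b)H_{il}=\sum_ja_jT_{jil}=\partial_{b_i}(Ha)_l=0,\qquad
(b\cdot\nabla_b)H_{il}=\partial_{a_i}(Jb)_l=0 .
$$

So $H$ is unchanged by the substitutions $b\mapsto b+sa$ for $s\ge0$ and $b\mapsto tb$ for $t>0$. Likewise, $J$ is unchanged by $a\mapsto a+sb$ and $a\mapsto ta$. If $\Omega=E$, then $s$ may be any real number.

**Step 2: proof of (i).** For $t>0$, Step 1 gives $H(a,a+tb)=H(a,b)$. By the chain rule,

$$
\nabla_a\big[f(a,a+tb)-f(a,b)\big]=J(a,a+tb)\succeq0. \tag{10}
$$

Let $L$ bound $\|f\|$, let $c=a+tb$, and let $y=f(a',b')$ be any outcome. Truthfulness for the two agents gives

$$
a\cdot f(a,c)\ge a\cdot f(a',c)\ge c\cdot f(a',c)-tL\|b\|\ge c\cdot y-tL\|b\|\ge a\cdot y-2tL\|b\|.
$$

So $f(a,a+tb)\to\operatorname{top}(a)=\nabla G(a)$ as $t\to0$, for every regular $a$. By dominated convergence, (10) yields $\nabla_a^2(G-u)\succeq0$.

For every nonnegative test function $\chi(b)$, the continuous function $a\mapsto\int(G(a)-u(a,b))\chi(b)\,db$ is therefore convex. Hence, for each fixed pair $a,a'$, the midpoint inequality for $G-u(\cdot,b)$ holds for almost every $b$. Taking a countable dense set of pairs and using continuity in $a$ proves (i).

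**Step 3: proof of (ii).** If $\Omega=E$, Step 1 gives

$$
J(a,a+tb)=J(-tb,a+tb)=J(-b,a+tb)=\nabla_a\big[f(-b,a+tb)\big].
$$

The substitution $(a,b)\mapsto(-b,a+tb)$ is invertible even at $t=0$, so $f(-b,a+tb)\to f(-b,a)$ as distributions. Passing to the limit in (10) gives

$$
\nabla_a^2\big[G(a)-u(a,b)-w(-b,a)\big]=0 .
$$

Apply the last argument of Step 2 to the bracket and to its negative. For almost every $b$, the bracket is affine in $a$, and so linear by homogeneity. In terms of convex sets, $M_1(b)+M_2(-b)=K+\psi$ for some vector $\psi$.

If $b$ is also regular, maximizing $b\cdot y$ on both sides gives $f(b,b)+f(-b,b)=\operatorname{top}(b)+\psi$. Since $f(b,b)=\operatorname{top}(b)$ by Lemma 4.5, we have $\psi=f(-b,b)$.

**Step 4: proof of (iii).** Differentiating $(a\cdot\nabla_b)H=0$ in $b$ and $(b\cdot\nabla_a)J=0$ in $a$ gives $(a\cdot\nabla_b)T=(b\cdot\nabla_a)T=0$. So $T$ is invariant under the rotations

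$$
(a,b)\mapsto(a\cos\theta-b\sin\theta,\ a\sin\theta+b\cos\theta).
$$

Let $\widetilde T$ be the convolution of one component of $T$ with the standard Gaussian density on $E\times E$. It has the same invariance, and it is real analytic because $f$ is bounded. Put $\Delta(a,b)=\widetilde T(a,b)-\widetilde T(b,a)$.

The function $\Delta$ has two properties. First, $\Delta(sx,tx)=0$ for all $x\in E$ and $s,t\in\mathbb R$, since $(t,s)$ is a rotation of $(s,t)$. Second,

$$
\partial_{a_i}\partial_{b_j}\Delta=\partial_{a_j}\partial_{b_i}\Delta\qquad\text{for all }i,j.
$$

Indeed, $f$ satisfies these equations by the symmetry of $T$, and they are preserved by differentiation, convolution and exchange of the two arguments.

Consider the derivative of $\Delta$ at the origin of order $r$ in $a$ and $r'$ in $b$. By the second property, it is a symmetric $(r+r')$-linear form on $E$. By the first, it vanishes at $(x,\dots,x)$ for every $x$. So it is zero by polarization, and analyticity gives $\Delta=0$. Gaussian convolution is injective on tempered distributions, so $T(a,b)=T(b,a)$.

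It follows that $\partial_{a_i}\partial_{b_j}\Theta=0$ for all $i,j$. Convolve $\Theta$ with a mollifier of the form $\eta(a)\eta(b)$. The result is smooth and antisymmetric, and its mixed derivatives vanish. It therefore has the form $h(a)-h(b)$ and satisfies (2). Shrinking the mollifier and passing to the limit in $L^1_{\mathrm{loc}}(E^3)$ proves (iii). $\square$

**Proof of Lemma 4.7.** Call $b$ *good* if both $b$ and $-b$ are regular and satisfy (1). Almost every point is good. We show that

$$
\|f(a,b)-f(a',b)\|\le\|\operatorname{top}(a)-\operatorname{top}(a')\| \tag{11}
$$

for all regular $a,a',b$.

**Step 1: $b$ is good.** Put $x=f(a,b)$ and $p=\operatorname{top}(a)$, and define $x'$ and $p'$ from $a'$ in the same way. Let $r$ be the radius of the sphere. By (3) and (1),

$$
x'-x+p=x'+f(-b,a)-f(-b,b)\in K .
$$

Since $x$, $x'$ and $p$ all have norm $r$,

$$
r^2\ge\|x'-x+p\|^2=r^2+2(x'-x)\cdot(p-x).
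$$

Exchanging the roles of $a$ and $a'$ gives $(x-x')\cdot(p'-x')\le0$. Adding the two inequalities gives $\|x-x'\|^2\le(x-x')\cdot(p-p')$, which implies (11). The same argument proves the corresponding bound in the second variable when the first variable is good.

**Step 2: $b$ is regular, and $a,a'$ are good.** Take good points $b_\nu\to b$. The bound in the second variable gives $f(a,b_\nu)\to f(a,b)$ and $f(a',b_\nu)\to f(a',b)$. So (11) passes to the limit.

**Step 3: $a,a',b$ are regular.** By Step 2, $f(a_\nu,b)$ converges to the same limit $x$ along every sequence of good points $a_\nu\to a$. Given a unit vector $z$, choose such a sequence with $(a_\nu-a)/\|a_\nu-a\|\to z$. Truthfulness gives

$$
\big(f(a_\nu,b)-f(a,b)\big)\cdot(a_\nu-a)\ge0,
$$

and hence $(x-f(a,b))\cdot z\ge0$. As $z$ is arbitrary, $x=f(a,b)$. The same holds for $a'$, so (11) again passes to the limit.

By symmetry, the bound holds in the second variable for all regular points, and the triangle inequality gives the first assertion. In particular, $f$ is continuous on pairs of regular points. The regular triples satisfying (2) are dense by Lemma 4.6(iii), so every regular triple satisfies (2). $\square$
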